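# The Exact Number of Parameters in Polynomial Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper counts the degrees of freedom of the $m\times n$ matrices whose $q$-order polynomial feature matrix has rank $R$. Fan, Zhang, and Udell based their sampling analysis of polynomial matrix completion on a formula for this number. We show that, for $q\ge2$, their formula is in general only an upper bound, and we determine the exact value. Let $r$ be the largest integer with $\binom{r+q}{q}\le R$. When $m\ge(1+1/q)(r+1)$, the value for every $n\ge R$ is
$$\max_{0\le k\le r}\Big\{kn+(m-k)\Big(R-\tbinom{k+q}{q}+k+1\Big)\Big\}.$$
The threshold on $m$ is optimal for every $q\ge2$ and $r\ge1$. Below the threshold, we give the exact value when $n\ge3R$, and an estimate with error less than $R$ otherwise. As an application, we determine to within one the number of Gaussian measurements that rank minimization in feature space requires.

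## Introduction

Low-rank matrix completion (Candès and Recht 2009) rests on a parameter count. The $m\times n$ matrices of rank $r$ form a set of dimension $(m-r)r+nr$, and sampling bounds are judged against this number.

Columns drawn from a nonlinear manifold, or from several manifolds, usually form a matrix $X$ of high rank. Polynomial matrix completion (PMC) maps each column to the vector of its monomials of degree at most $q$ and minimizes the rank of the resulting matrix $\phi(X)$. The corresponding count is the minimum number of parameters, $\mathrm{mnp}_\phi$, needed to specify a matrix with $\operatorname{rank}\phi(X)=R$. Theorem 2 of Fan, Zhang, and Udell (2020) states that it equals
$$(m-\tilde r)R+n\tilde r,\qquad \tilde r=\min\Big\{k:\tbinom{k+q}{q}\ge R\Big\}.\tag{1}$$
This charges $m$ parameters to each of $R$ basis columns and $\tilde r$ to every other column. However, the other columns can move in many directions only when the basis columns are in special position, and special position uses up parameters. The exact count has to balance these two effects.

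**Related work** Ongie et al. (2017) and Fan and Udell (2019) derived sampling heuristics by treating $\phi(X)$ as an arbitrary matrix of rank $R$. Ongie et al. (2021) proved sampling conditions for an algorithm that completes the feature matrix directly. They discuss (1) but do not recompute it.

The closest rigorous result is due to Caminata, Moon, and Schaffler (2022), who study the projective version of the same sets. They compute the dimension when $R=\binom{m+q}{q}-1$, so that the columns satisfy a single equation. For smaller $R$ they work out low-dimensional examples, which show that the sets can be reducible. Benoist (2011) and Tseng (2017) bound related families of hypersurfaces, for which linear spaces are also extremal. Our proof uses a theorem of Macaulay (1927), a sumset argument of Ruzsa (1994), and the passage from spaces of functions to sets of lattice points familiar from Newton–Okounkov theory (Kaveh and Khovanskii 2012).

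**Contributions** We provide 1) the exact value of $\mathrm{mnp}_\phi$ for all $n$, above an optimal threshold on $m$; 2) the exact value below that threshold when $n\ge3R$; and 3) matching upper and lower bounds for recovery from Gaussian measurements. The main new tool is a bound on the number of parameters in the equations of an arbitrary irreducible variety.

**Notation** Throughout, $q\ge2$.

| Symbol | Meaning |
|---|---|
| $l_k$ | $\binom{k+q}{q}$, the feature rank of a $k$-dimensional affine space |
| $p_k$ | $\binom{k+q-1}{q-1}$ |
| $b_k$ | $l_k-k-1$ |
| $G_k$ | $(m-k)b_k$ |
| $G_k^*$ | $(m-k-1)(b_{k+1}-1)$ |
| $(z)_+$ | $\max\{z,0\}$ |
| $\operatorname{trdeg}$ | transcendence degree, over $\mathbb Q$ unless stated otherwise |

## Parameter Count for PMC

All proofs are given in the supplementary material at the end of the paper. Nonzero weights on the monomials do not affect the rank, so we omit them.

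**Definition 1.** Let $\phi(x)=(x^\mu)_{|\mu|\le q}\in\mathbb R^{l_m}$, applied to a matrix column by column, and let
$$\mathcal M_R=\{X\in\mathbb R^{m\times n}:\operatorname{rank}\phi(X)=R\}.$$
Then $\mathrm{mnp}_\phi$ is the dimension of the semialgebraic set $\mathcal M_R$.

This is the notion of degrees of freedom that gives $(m-r)r+nr$ for ordinary rank. We exclude the trivial case $R=l_m$.

**Assumption 1.** We have $1\le R<l_m$ and $n\ge R$. The integer $r<m$ is defined by $l_r\le R<l_{r+1}$.

Thus $\tilde r=r$ if $R=l_r$, and $\tilde r=r+1$ otherwise. Put
$$D_k=mR+k(n-R)-G_k=kn+(m-k)(R-l_k+k+1),\qquad D=\max_{0\le k\le r}D_k,$$
$$D^*=mR+r(n-R)-G_r^*.$$

**Lemma 1.** *Under Assumption 1, $\mathrm{mnp}_\phi\ge D$. If $r\ge1$ and $R=l_{r+1}-1$, then also $\mathrm{mnp}_\phi\ge D^*$.*

The number $D_k$ counts matrices with $R-l_k$ arbitrary columns and all other columns on one $k$-dimensional affine space. The number $D^*$ counts matrices whose columns lie on a hypersurface of degree $q$ inside an $(r+1)$-dimensional affine space. Our main result gives the matching upper bounds.

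**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) If $m\ge(1+1/q)(r+1)$, then $\mathrm{mnp}_\phi=D$.*

*(b) If $m<(1+1/q)(r+1)$ and $n\ge3R$, then $\mathrm{mnp}_\phi=D=D_r$, unless $r\ge1$ and $R=l_{r+1}-1$. In that case $\mathrm{mnp}_\phi=D^*>D$.*

*(c) In all cases, $D\le\mathrm{mnp}_\phi<D+R$.*

**Remark 1.** Formula (1) equals $mR+\tilde r(n-R)$. Since $G_k>0$ for $1\le k\le r$, it is strictly larger than $D$ whenever $n>R\ge2$. For large $n$, each additional column adds $r$ parameters, rather than $\tilde r$.

**Remark 2.** Part (b) shows that the threshold in (a) cannot be lowered for any $q\ge2$ and $r\ge1$. PMC is intended for $r\ll m$, where (a) applies.

**Example 1.** The single-manifold experiment of Fan, Zhang, and Udell (2020) uses $m=20$, $q=3$, and $R=73$. Here $r=5$ and $\tilde r=6$, and (a) only requires $m\ge8$.

| $n$ | formula (1) | exact value | maximizing $k$ |
|---|---|---|---|
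| 100 | 1622 | 1460 | 0 |
| 200 | 2222 | 1588 | 2 |
| 1000 | 7022 | 5345 | 5 |

## Reduction to a Single Variety

The columns of a matrix in $\mathcal M_R$ may lie on many varieties of different dimensions. It turns out that only one of them has to be controlled.

**Definition 2.** Let $W\subset\mathbb C^m$ be an irreducible variety of dimension $k$, and let $I(W)$ be the space of polynomials of degree at most $q$ that vanish on $W$. Put $h(W)=l_m-\dim I(W)$. Let $t(W)$ be the least transcendence degree of a subfield of $\mathbb C$ containing the coefficients of some basis of $I(W)$. The *cost* of $W$ is
$$e(W)=(m-k)h(W)-t(W).$$

Here $h(W)$ is the feature rank of $W$, and $t(W)$ is the number of independent parameters in its equations.

**Lemma 2.** *Under Assumption 1, there is an irreducible variety $W$, of some dimension $k$, such that $h(W)\le R$ and*
$$\mathrm{mnp}_\phi\le mR+k(n-R)-e(W).$$

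It remains to bound the cost from below.

**Theorem 2.** *Let $W\subset\mathbb C^m$ be irreducible of dimension $k$, with $l_\rho\le h(W)<l_{\rho+1}$ and $\rho<m$. Then $k\le\rho$, and the following hold.*

*(i) If $k=\rho$, then either $e(W)\ge G_\rho$, or else $\rho\ge1$, $h(W)=l_{\rho+1}-1$, and $e(W)\ge G_\rho^*$.*

*(ii) If $k<\rho$, then $e(W)>\frac k\rho G_\rho-l_\rho$.*

*(iii) If $k<\rho$ and $m\ge(1+1/q)(\rho+1)$, then $e(W)>\frac k\rho G_\rho-1$.*

**Remark 3.** A cost of $\frac k\rho G_\rho$ turns the bound in Lemma 2 into a convex combination of $D_0$ and $D_\rho$. To obtain this cost, we add the coordinates of $W$ one at a time. Macaulay's theorem shows that a coordinate either raises the feature rank substantially or appears in many equations. A sumset inequality then shows that these equations restrict how $W$ can be deformed.

## Recovery from Linear Measurements

Theorem 1 and a standard dimension argument, of the kind used for low-rank matrices by Eldar, Needell, and Plan (2011), give the sample complexity of
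$$\mathop{\text{minimize}}_{\hat X}\ \operatorname{rank}\phi(\hat X),\quad\text{subject to }\mathcal L(\hat X)=\mathcal L(X).\tag{2}$$

**Corollary 1.** *In the setting of Theorem 1(a), let the linear map $\mathcal L:\mathbb R^{m\times n}\to\mathbb R^N$ have independent standard Gaussian coefficients. If $N>D$, then each fixed $X\in\mathcal M_R$ is almost surely the unique solution of (2). If $N<D$, this almost surely fails for some $X\in\mathcal M_R$. Moreover, no fixed set of fewer than $D$ entries distinguishes all matrices in $\mathcal M_R$.*

## Conclusion

We determined the number of degrees of freedom in PMC. Above an optimal threshold on the ambient dimension, the count is attained by matrices with a few free columns and all others on one affine space. Two questions remain open. When both $m<(1+1/q)(r+1)$ and $n<3R$, we know the count only up to an error smaller than $R$. Also, our recovery guarantee concerns Gaussian measurements, and it does not settle the bound for randomly sampled entries suggested by Fan, Zhang, and Udell (2020).

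## Supplementary Material

We use the following elementary relations without further comment:
$$l_{t+1}-l_t=p_{t+1},\qquad l_t=\frac{t+q}{q}\,p_t=\frac{t+1}{q}\,p_{t+1},\qquad b_t=\sum_{s=1}^t(p_s-1),\qquad p_{t+1}-p_t\ge q-1.$$

### Proof of Lemma 1

Choose an affine map $\mathbb R^k\to\mathbb R^{m-k}$. Place the first $n-R+l_k$ columns on its graph and leave the other $R-l_k$ columns free. For generic choices, the first group has feature rank $l_k$ and determines the map. Each free column raises the rank by one, because $\phi(\mathbb R^m)$ spans $\mathbb R^{l_m}$. We obtain a semialgebraic injection into $\mathcal M_R$ from an open set of dimension
$$(m-k)(k+1)+k(n-R+l_k)+m(R-l_k)=D_k.$$

Now let $r\ge1$ and $R=l_{r+1}-1$. Up to scaling, $F=y_{r+1}-y_1^q$ is the only polynomial of degree at most $q$ vanishing on $\{F=0\}\subset\mathbb R^{r+1}$. Hence we can choose $n$ points of this set with feature rank $R$.

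Perturb the first $r$ coordinates of each point and the $R$ coefficients of $F$ other than that of $y_{r+1}$. The implicit function theorem gives last coordinates that keep the points on the perturbed hypersurface. For small perturbations the rank stays $R$, so the points determine the polynomial. They also lie in no hyperplane, since the multiples of a linear equation would give more than one relation.

Finally, append $m-r-1$ coordinates that are arbitrary affine functions of the first $r+1$. This preserves the rank, and the resulting matrix determines the affine functions. The family has dimension $rn+R+(m-r-1)(r+2)=D^*$. ∎

### Proof of Lemma 2

A semialgebraic set of dimension $d$ has a coordinate projection to $\mathbb R^d$ with nonempty interior. Hence some $X\in\mathcal M_R$ satisfies $\operatorname{trdeg}\mathbb Q(X)\ge\mathrm{mnp}_\phi$.

Let $L$ be the complex column space of $\phi(X)$ and let $Z=\{x\in\mathbb C^m:\phi(x)\in L\}$. Take an irreducible component $W$ of $Z$ of maximal dimension $k$. The span $L_W$ of $\phi(W)$ is the annihilator of $I(W)$. It lies in $L$ and has dimension $h=h(W)\le R$.

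Choose $R-h$ columns of $X$ whose feature vectors, together with $L_W$, span $L$. Adjoin their entries to a field attaining $t(W)$. The resulting field $E$ has $\operatorname{trdeg}E\le t(W)+m(R-h)$, and both $L$ and $Z$ are defined over $E$. Each remaining column lies in $Z$, so its entries have transcendence degree at most $k$ over $E$. Therefore
$$\mathrm{mnp}_\phi\le t(W)+m(R-h)+k(n-R+h)=mR+k(n-R)-e(W).\qquad∎$$

### Three Auxiliary Lemmas

Fix an irreducible variety $W$ of dimension $k\ge1$. Let $K=\mathbb C(W)$ be its function field, with coordinate functions $x_1,\dots,x_m$ ordered so that $x_1,\dots,x_k$ are algebraically independent over $\mathbb C$. We write $y_1,\dots,y_m$ for the corresponding indeterminates.

Let $A_s$ and $B_s$ be the $\mathbb C$-spans in $K$ of the monomials in $x_1,\dots,x_s$ of degree at most $q$ and at most $q-1$, respectively. Put $h_s=\dim A_s$ and $h=h_m=h(W)$. Define
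$$H(\eta)=\frac{k(\eta-k)}{k+1},\qquad P(\eta)=p_t+\frac{q-1}{t+q}(\eta-l_t)\quad\text{for }l_t\le\eta\le l_{t+1}.$$
The function $P$ interpolates the points $(l_t,p_t)$. It is increasing and concave, and $P(1)=1$.

**Lemma 3.** $\dim B_s\ge P(h_s)$.

*Proof.* The *shadow* of a set of monomials of equal degree is the set of their divisors of one degree less. Macaulay's theorem states that, among sets of $\eta$ monomials of degree $q$ in $y_0,y_1,\dots$, the first $\eta$ in colexicographic order have the smallest shadow.

Homogenize the ideal of relations among $x_1,\dots,x_s$ and fix a term order. There are $h_s$ standard monomials of degree $q$ and $\dim B_s$ of degree $q-1$. Divisors of standard monomials are standard, so it suffices to bound the shadow of the colexicographic segment of length $h_s$.

Let $l_t\le h_s<l_{t+1}$. The segment consists of all monomials of degree $q$ in $y_0,\dots,y_t$, together with $y_{t+1}\mathcal S$, where $\mathcal S$ is a set of $h_s-l_t$ monomials of degree $q-1$ in $t+2$ variables. Its shadow has at least $p_t+|\mathcal S'|$ elements, where $\mathcal S'$ is the shadow of $\mathcal S$.

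Give each pair $(\mu,y_b\mu)\in\mathcal S'\times\mathcal S$ a weight equal to the exponent of $y_b$ in $y_b\mu$. Each element of $\mathcal S$ has total weight $q-1$, and each element of $\mathcal S'$ has total weight at most $(q-2)+(t+2)$. Hence $(t+q)|\mathcal S'|\ge(q-1)|\mathcal S|$. ∎

Let $\Delta\subset\mathbb Z^k$ consist of $0$ and the $k$ unit vectors. The next lemma rests on Ruzsa's sumset inequality, and we include the argument for the case we need.

**Lemma 4.** *Let $\mathcal U,\mathcal A\subset\mathbb Z^k$ be finite and nonempty, with $\mathcal U+\Delta\subset\mathcal A$. Then $\mathcal T=\{\alpha:\alpha+\mathcal U\subset\mathcal A\}$ satisfies*
$$|\mathcal A|-|\mathcal T|\ge\min\{k(|\mathcal U|-1),\,H(|\mathcal A|)\}.$$

*Proof.* The set $\mathcal T$ contains $\Delta$, so it affinely spans $\mathbb R^k$. Let $\alpha$ be any vertex of its convex hull. Choose a linear functional uniquely minimized on $\mathcal T$ at $\alpha$ and uniquely minimized on $\mathcal U$, say at $\beta$.

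Deleting $\alpha$ from $\mathcal T$ and $\beta$ from $\mathcal U$ removes at least $k+1$ points from $\mathcal T+\mathcal U$. To see this, translate so that $\alpha=\beta=0$. Then $\mathcal T\cup\mathcal U$ generates a pointed cone with at least $k$ extreme rays. The sumset loses the origin and, on each extreme ray, the nonzero point of $\mathcal T\cup\mathcal U$ nearest to the origin. So the deletion lowers $|\mathcal T+\mathcal U|-|\mathcal T|$ by at least $k$.

If $|\mathcal T|\ge k+2$, we can choose $\alpha$ so that the remaining points still affinely span $\mathbb R^k$. When all points are vertices, take one outside an affine basis. Otherwise, write a non-vertex as a convex combination of vertices and take a vertex with positive coefficient.

We can therefore delete $z=\min\{|\mathcal U|-1,|\mathcal T|-k\}$ times, which gives
$$|\mathcal A|\ge|\mathcal T+\mathcal U|\ge|\mathcal T|+kz.$$
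If $z=|\mathcal U|-1$, we are done. Otherwise $|\mathcal T|\le(|\mathcal A|+k^2)/(k+1)=|\mathcal A|-H(|\mathcal A|)$. ∎

**Lemma 5.** *Let $Q$ be a $K$-vector space of dimension $a$, spanned by a finite-dimensional $\mathbb C$-subspace $V$. Let $\lambda\in Q^*=\operatorname{Hom}_K(Q,K)$ satisfy $u=\dim_{\mathbb C}\lambda(V)\ge1$. Let $A\subset K$ be a $\mathbb C$-subspace of finite dimension $\eta$ that contains $\lambda(V),x_1\lambda(V),\dots,x_k\lambda(V)$. Then $T=\{\xi\in Q^*:\xi(V)\subset A\}$ satisfies*
$$\dim_{\mathbb C}T\le a\eta-\min\{k(u-a)_+,\,H(\eta)\}.$$

*Proof.* Choose a smooth point of $W$ at which $x_1,\dots,x_k$, minus their values there, are local coordinates. The lexicographically least exponent of the Taylor expansion extends to a valuation $\nu:K\to\mathbb Z^k\cup\{\infty\}$. If two nonzero elements have the same value, some $\mathbb C$-combination of them has a larger value. Hence a $\mathbb C$-subspace of dimension $d$ takes exactly $d$ finite values. Let $\mathcal U$ and $\mathcal A$ be the sets of finite values of $\lambda(V)$ and $A$. Then $|\mathcal U|=u$, $|\mathcal A|=\eta$, and $\mathcal U+\Delta\subset\mathcal A$.

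For $\beta\in\mathcal U$, choose $v_\beta\in V$ with $\nu(\lambda(v_\beta))=\beta$, and put $w_\beta=v_\beta/\lambda(v_\beta)$. Let $Q'$ be the $K$-span of these vectors, and let $c=\dim_KQ'$. An element of $T$ vanishing on $Q'$ is determined by its values on $a-c$ elements of $V$. So the space $T'$ of restrictions of $T$ to $Q'$ satisfies
$$\dim T\le(a-c)\eta+\dim T'.$$

Among the bases of $Q'$ formed by vectors $w_\beta$, choose $w_{\beta_1},\dots,w_{\beta_c}$ whose determinant, relative to a fixed basis, has the least value. By Cramer's rule,
$$w_\beta=\sum_{b=1}^cf_{\beta b}\,w_{\beta_b},\qquad\nu(f_{\beta b})\ge0.$$
Applying $\lambda$ gives $\sum_bf_{\beta b}=1$, so some $f_{\beta b}$ has value $0$. Put $\beta$ in $\mathcal U_b$ if $b$ is the *first* such index. These sets partition $\mathcal U$, and they are nonempty because $\beta_b\in\mathcal U_b$.

Give each nonzero $\xi\in T'$ the label $(\alpha,b)$, where $\alpha=\min_{b'}\nu(\xi(w_{\beta_{b'}}))$ and $b$ is the *last* index attaining the minimum. By Gaussian elimination, exactly $\dim T'$ labels occur.

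Suppose $\xi$ has label $(\alpha,b)$ and $\beta\in\mathcal U_b$. In the sum $\xi(w_\beta)=\sum_{b'}f_{\beta b'}\xi(w_{\beta_{b'}})$, the $b$-th term has value $\alpha$ and every other term has a larger value. Hence $\alpha+\beta=\nu(\xi(v_\beta))\in\mathcal A$. By Lemma 4, at most $\eta-\min\{k(|\mathcal U_b|-1),H(\eta)\}$ labels have second entry $b$. Summing over $b$ gives
$$\dim T'\le c\eta-\min\{k(u-c),H(\eta)\}.$$
Since $u-c\ge(u-a)_+$, the lemma follows. ∎

### Proof of Theorem 2

If $W$ is a point, then $h=1$, $\rho=0$, and $t(W)\le m$, so $e(W)\ge0=G_0$. Now let $k\ge1$ and keep the notation above. Since $l_k=h_k\le h$, we have $k\le\rho$.

**Step 1: the case $k=\rho$.** For $s>k$, the relations among $x_1,\dots,x_k,x_s$ are the multiples of one irreducible polynomial $F_s$, which involves $y_s$. Scale it so that one coefficient is $1$. Its degree $d_s$ is at most $q$, because $h<l_{k+1}$. With $f(d)=\binom{k+1+d}{k+1}$, we have
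$$h\ge f(q)-f(q-d_s).$$

Suppose first that every $d_s<q$. The variety $W$ is an irreducible component of $\{F_{k+1}=\dots=F_m=0\}$. Indeed, on a component containing $W$, the first $k$ coordinates are algebraically independent and the others are algebraic over them. So $W$ is defined over the algebraic closure of the field generated by the coefficients of the $F_s$, and $t(W)\le\sum_s(f(d_s)-1)$. Convexity of $f$, used as in Lemma 2.2 of Benoist (2011), gives
$$h-f(d_s)+1\ge f(q)-f(q-1)-f(1)+1=b_k.$$
Summing over $s$ yields $e(W)\ge G_k$.

Otherwise we may assume $d_{k+1}=q$. Then $h=l_{k+1}-1$ and $A_m=A_{k+1}$. For $s>k+1$, write $x_s=F(x_1,\dots,x_{k+1})$ with $d=\deg F\le q$ as small as possible.

Suppose $d\ge2$, and denote top-degree parts by bars. Since $k+1\ge2$, some linear form $z$ in $y_1,\dots,y_{k+1}$ does not divide $\bar F_{k+1}$. We have $z(x)^{q+1-d}x_s\in A_m=A_{k+1}$, so $z^{q+1-d}F$ is congruent modulo $F_{k+1}$ to a polynomial of degree at most $q$. Thus $\bar F_{k+1}$ divides $z^{q+1-d}\bar F$, and hence divides $\bar F$. Subtracting a multiple of $F_{k+1}$ then lowers the degree of $F$, a contradiction.

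So $W$ is defined by $F_{k+1}$, which has $h$ free coefficients, and by $m-k-1$ affine functions of $k+1$ variables. This gives
$$e(W)\ge(m-k)h-h-(m-k-1)(k+2)=G_k^*,$$
which proves (i).

**Step 2: adding one coordinate.** From now on $1\le k<\rho$. Extend $x_1,\dots,x_k$ to a maximal set of coordinates satisfying no relation of degree at most $q$, and renumber it as $x_1,\dots,x_i$. Then $h_i=l_i$, so $k\le i\le\rho$.

Let $I_s=I(W)\cap\mathbb C[y_1,\dots,y_s]$, and let $J_s\subset K^m$ be the $K$-span of the gradients $\nabla F(x)$ for $F\in I_s$. For $s>i$ put
$$a_s=\dim_K(J_s/J_{s-1}),\qquad u_s=\dim_{\mathbb C}\{\partial_sF(x):F\in I_s\}.$$
The gradients annihilate the tangent space of $W$ at a general point, so
$$\sum_{s>i}a_s\le m-k.\tag{3}$$

A relation $F$ of least degree among $x_1,\dots,x_i,x_s$ lies in $I_s$ and involves $y_s$. By minimality, $\partial_sF(x)\ne0$. Since the $s$-th entry vanishes on $J_{s-1}$, we get $a_s\ge1$ and $u_s\ge1$.

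The map $F\mapsto\partial_sF(x)$ sends $\mathbb C[y_1,\dots,y_s]_{\le q}$ onto $B_s$ and vanishes on $\mathbb C[y_1,\dots,y_{s-1}]_{\le q}$. The sum of the latter space and $I_s$ has codimension $h_s-h_{s-1}$. Lemma 3 therefore gives
$$u_s\ge P(h_s)-(h_s-h_{s-1}).\tag{4}$$

Put $E_i=\mathbb Q$. Let $E_s$ be generated over $E_{s-1}$ by the coefficients of the reduced echelon basis of $I_s$, and let $t_s=\operatorname{trdeg}(E_s/E_{s-1})$. Then $t(W)\le\sum_{s>i}t_s$.

In characteristic zero, the derivations $\theta:E_s\to\mathbb C$ that vanish on $E_{s-1}$ form a $\mathbb C$-space of dimension $t_s$. Each extends to a derivation of $\mathbb C$, and then to a derivation of $K$. Let $F^\theta$ be the result of applying $\theta$ to the coefficients of $F$. For $F\in I_s$, differentiating $F(x)=0$ gives
$$-\sum_b\partial_bF(x)\,\theta(x_b)=F^\theta(x)\in A_s.$$
So there is a $K$-linear functional $\xi_\theta$ on $J_s$ with $\xi_\theta(\nabla F(x))=F^\theta(x)$. Evaluating on the echelon bases shows that $\xi_\theta$ depends only on $\theta|_{E_s}$, is $\mathbb C$-linear in $\theta$, and vanishes on $J_{s-1}$.

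The map $\theta\mapsto\xi_\theta$ is injective. Indeed, suppose $\xi_\theta=0$ and let $F$ belong to the echelon basis of $I_s$. Then $F^\theta$ lies in $I_s$ and is zero at every pivot position, so $F^\theta=0$. Hence $\theta$ vanishes on $E_s$.

Apply Lemma 5 with $Q=J_s/J_{s-1}$ and $A=A_s$, taking $V$ to be the image of $I_s$ and $\lambda$ to be the $s$-th entry. Its hypothesis holds because $\lambda(V)\subset B_s$. We obtain
$$t_s\le a_sh_s-\min\{k(u_s-a_s)_+,\,H(h_s)\}.$$
Since $a_s\ge1$ and $H(h)-H(h_s)\le h-h_s$, it follows that
$$a_sh-t_s\ge\min\{h-h_s+k(u_s-a_s)_+,\ H(h)\}.\tag{5}$$

**Step 3: summing over the coordinates.** Write
$$Y=P(h),\quad M=m-\rho,\quad g=h-l_\rho,\quad j=\rho-k,\quad b=b_\rho,\quad p=p_{\rho+1}.$$
Thus $G_\rho=Mb$ and $0\le g<p$. Take any $\sigma$ with
$$0\le\sigma\le\min\{k,\ H(h)/(Y-1)\}.\tag{6}$$
Concavity of $P$ gives $Y-P(h_s)\le(Y-1)(h-h_s)/(h-1)$. As $H(h)\le h-1$, we get $\sigma(Y-P(h_s))\le h-h_s$. Combining this with (4) and (6), both terms in the minimum in (5) are at least
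$$\sigma\big(Y-(h_s-h_{s-1})-a_s\big).$$
Summing over $s>i$ and using (3) gives
$$e(W)\ge\sum_{s>i}(a_sh-t_s)\ge\sigma\big((m-i)Y-(h-l_i)-(m-k)\big).$$
Since $l_\rho-l_i\le(\rho-i)p_\rho\le(\rho-i)Y$, we conclude that
$$e(W)\ge\sigma S,\qquad S:=M(Y-1)-g-j.\tag{7}$$
For fixed $m,\rho,k$, the quantities $Y$ and $S$ are affine functions of $g\in[0,p]$, with $Y=p_\rho$ at $g=0$ and $Y=p$ at $g=p$. In particular, $g\le Y$.

**Step 4: proof of (ii).** Take $\sigma=kb/(\rho(Y-1))$. It satisfies (6), because $b/\rho\le p_\rho-1\le Y-1$ and $b/\rho\le(h-k)/(k+1)$. Also $\sigma\le b/\rho$, because $Y-1\ge\rho>k$. Hence
$$\sigma(g+j)\le\sigma(Y-1)+\sigma j+\sigma\le\frac{kb}\rho+\frac{jb}\rho+k=b+k<l_\rho.$$
Now (7) gives $e(W)>\frac k\rho G_\rho-l_\rho$.

**Step 5: proof of (iii).** The hypothesis reads $M-1\ge(\rho+1)/q$, so $M\ge2$. Take the largest $\sigma$ allowed by (6).

*Case 1: $\sigma=k$.* We show that the affine function $k(S-Mb/\rho)$ is at least $0$ at $g=0$ and at least $-1$ at $g=p$. Since $g<p$, this implies (iii).

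The $p_t$ are strictly increasing integers, so $p_\rho-1-b/\rho\ge(\rho-1)/2$. At $g=0$ this gives
$$S-Mb/\rho\ge M(\rho-1)/2-j\ge0.$$

At $g=p$ we have $S=(M-1)(p-1)-(j+1)$. If $q\ge3$, the second differences of $p_t$ are at least $1$, so
$$p_t-1\le\frac{t(p-1)}{\rho+1}-\frac{t(\rho+1-t)}2\qquad(1\le t\le\rho).$$
Summing gives $2b/\rho\le p-1-(\rho+1)(\rho+2)/6\le p-1-\rho$. As $j+1\le\rho$ and $M\ge2$,
$$S\ge(M-1)(p-1-\rho)\ge Mb/\rho.$$

If $q=2$, then $M\ge3$, and at $g=p$,
$$S-Mb/\rho=(M-2)(\rho+1)/2-(\rho+1-k).$$
This is nonnegative for $M\ge4$. For $M=3$ we have $\rho\le3$, so it is at least $k-2$, and $k(k-2)\ge-1$.

*Case 2: $\sigma=H(h)/(Y-1)$.* The values of $S+j$ at $g=0$ and $g=p$ are the integers $M(p_\rho-1)$ and $(M-1)(p-1)-1$. By the hypothesis on $M$, both are at least $l_\rho-1-(\rho+1)/q$, which exceeds $b$ because $\rho\ge2$. Hence $S+j\ge b+1$ for all $g\in[0,p]$. Using $b\ge\rho$, we get
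$$\rho S\ge\rho b-\rho(j-1)\ge(k+1)b.$$
Since $h-k=b+g+j+1$ and $\rho\ge k+1$,
$$\rho(h-k)S\ge(k+1)b\,(S+g+j)=(k+1)b\,M(Y-1).$$
This says that $\sigma S\ge\frac k\rho G_\rho$, and (7) completes the proof. ∎

### Proof of Theorem 1

We first compare $G_\rho^*$ and $G_\rho$ for $1\le\rho<m$. With $p=p_{\rho+1}$,
$$G_\rho^*-G_\rho=(m-\rho-1)(p-2)-b_\rho\ge-b_\rho.\tag{8}$$
If $m\ge(1+1/q)(\rho+1)$, the product in (8) is at least $l_\rho-2(\rho+1)/q\ge b_\rho$. Otherwise $m-\rho-1\le\rho/q$, and the product is at most $l_\rho-(p+2\rho)/q$. This is less than $b_\rho$, because $p\ge1+(\rho+1)(q-1)$. Thus
$$G_\rho^*\ge G_\rho\iff m\ge(1+1/q)(\rho+1).\tag{9}$$

The lower bounds on $\mathrm{mnp}_\phi$ are Lemma 1. For the upper bounds, take $W$ from Lemma 2, with $k\le\rho\le r$ as in Theorem 2.

*Part (a).* The condition on $m$ also holds with $\rho$ in place of $r$. If $k=\rho$, Theorem 2(i) and (9) give $\mathrm{mnp}_\phi\le D_\rho$. If $k<\rho$, Theorem 2(iii) gives
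$$\mathrm{mnp}_\phi<\Big(1-\frac k\rho\Big)D_0+\frac k\rho D_\rho+1\le D+1.$$
Since $\mathrm{mnp}_\phi$ and $D$ are integers, $\mathrm{mnp}_\phi\le D$.

*Part (c).* We have $b_\rho<l_\rho\le R$. So Theorem 2(i), Theorem 2(ii), and (8) give
$$\mathrm{mnp}_\phi<R+\begin{cases}D_\rho,&k=\rho,\\[2pt] (1-\frac k\rho)D_0+\frac k\rho D_\rho,&k<\rho.\end{cases}\tag{10}$$
The right side is at most $D+R$.

*Part (b).* Here $m-r\le1+r/q$, so $(m-r)p_r\le l_r\le R$. For $0\le t\le r$,
$$G_r-G_t\le(m-r)(b_r-b_t)\le(r-t)R.$$
Since $n-R\ge2R$, we get $D_t\le D_r-(r-t)R$. In particular $D=D_r$, and (10) yields
$$\mathrm{mnp}_\phi<D_r-(r-k)R+R.$$
As $\mathrm{mnp}_\phi\ge D_r$, this forces $k=\rho=r$. By Theorem 2(i), either $\mathrm{mnp}_\phi\le D_r$, or else $r\ge1$, $R=l_{r+1}-1$, and $\mathrm{mnp}_\phi\le D^*$. For $r\ge1$, (9) gives $D^*>D_r$. Together with Lemma 1, this proves (b). ∎

### Proof of Corollary 1

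Theorem 1(a) also applies to every smaller rank, and $D$ is nondecreasing in $R$. So the matrices of feature rank at most $R$ form a set of dimension $D$.

Fix $X$, and consider the pairs $(\hat X,\mathcal L)$ with $\hat X\ne X$ in this set and $\mathcal L(\hat X-X)=0$. They form a semialgebraic set of dimension at most $D+N(mn-1)$. If $N>D$, this is less than $Nmn$, so the maps $\mathcal L$ that occur have measure zero.

If $N<D$, choose $X$ on a $D$-dimensional smooth manifold contained in $\mathcal M_R$. Almost surely $\mathcal L$ restricts to a submersion at $X$, so a positive-dimensional set of matrices in $\mathcal M_R$ has the same measurements as $X$. The last assertion holds because a semialgebraic injection cannot lower dimension. ∎
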